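\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bob}{\mathcal B}
\newcommand{\col}{\mathbf c}

\begin{document}

\title{Perfectly safe data aggregation when the eavesdropper holds cards: a factor-two threshold for large decks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deck is dealt among several agents and an eavesdropper, who receives $e\geq1$ cards. The agents must all learn the deal through public announcements, while leaving exactly unchanged the eavesdropper's probabilities for the owners of any $k$ cards. We determine how many cards she may be given, up to an additive $O(k)$, when the deck is large.

Let $b$ be the size of the smallest hand of an agent. If $e>2b-2k$ there is no such protocol, whatever the number of agents, cards or announcements. If $e\leq 2b-560k$ there is one for every choice of the other hand sizes, provided that the deck is sufficiently large in terms of $e$, $k$ and the number of agents. Our protocols use biased private coins and are obtained non-constructively. They always terminate and never err.
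\end{abstract}

\section{Introduction}

Suppose that confidential data has been divided among a team of agents, who now wish to pool it over a public channel. Part of the data has already fallen into the hands of an eavesdropper, Eve. This hurts the team twice: no agent can assume that what she lacks belongs to a colleague, and Eve can use her portion to interpret what she overhears. How large may that portion be?

We represent the data by a deck of cards. A protocol is \emph{informative} if every agent ends up knowing the deal. It is \emph{perfectly $k$-safe} if Eve, who sees her own hand and all announcements, gains no probabilistic information about the owners of any $k$ cards. Our main result says that, for large decks, the answer depends essentially on the smallest hand alone.

\begin{theorem}\label{main}
Let $m,k,e\geq 1$. Suppose that $n$ cards are dealt among $m+1$ agents and Eve, that Eve holds $e$ cards, and that the smallest hand of an agent has $b$ cards.
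\begin{enumerate}
\item If $e>2b-2k$, no protocol is both informative and perfectly $k$-safe.
\item If $e\leq 2b-560k$ and $n\geq n_0(m,k,e)$, some protocol is both informative and perfectly $k$-safe.
\end{enumerate}
\end{theorem}

The second item has no divisibility conditions, and the hands may be balanced or not. Some lower bound on $n$ is necessary, as we show in Section~\ref{silent}.

\subsection{Comparison to known results}

The aggregation problem was set up by Fern\'andez-Duque and Goranko \cite{sadi}. Their protocols are \emph{weakly} safe, meaning that Eve is never certain who holds a card. Fern\'andez-Duque \cite{shifted} obtained perfect $1$-safety when Eve has no cards, the size of the deck is a prime power and one agent holds most of it. He asked for more distribution types, for larger $k$, and for an eavesdropper with cards. Theorem~\ref{main} treats the three questions together.

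For two agents this is the generalized Russian cards problem. Swanson and Stinson \cite{ss1,ss2} introduced perfect $k$-security and showed that, in equitable two-step protocols, it amounts to announcing $(e+k)$-designs. Their construction from Steiner systems allows $e\leq(b-k)/2$. Using the blocks as complements of the larger hand allows $e\leq b-k$. By Keevash's theorem \cite{keevash}, the required systems exist for large $n$ under divisibility conditions. We know of no earlier perfectly safe solution in which Eve holds as many cards as one of the agents. The impossibility results of \cite{albert,ss1,ss2} concern two-step protocols, whereas ours applies to protocols of any length.

Weaker notions of safety behave differently. The colouring protocol of Cord\'on-Franco, van Ditmarsch, Fern\'andez-Duque and Soler-Toscano \cite{colouring} is weakly safe with $e$ of order $b^2$; see \cite{almost} for an intermediate notion. We borrow from \cite{colouring} the idea that one agent announces a colouring which separates the hands she considers possible, and the other replies with a colour. Our main task is to make such an exchange exactly unbiased.

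\subsection{Layout of the article}

Section~\ref{example} illustrates the difficulties, and Section~\ref{formal} fixes the model. The impossibility result is proved in Section~\ref{silent}. After some general lemmas in Section~\ref{prelim}, we define a protocol for one large hand in Section~\ref{protocol} and prove it safe in Section~\ref{safety}. Section~\ref{general} extends it to arbitrary hands.

\section{A motivating example}\label{example}

Deal four cards to Alice, two to Bob and two to Eve. Alice announces a uniformly chosen identification of the deck with $\mathbb F_2^3$ under which the four cards she lacks add up to zero. Eve learns that Bob's cards have the same sum as hers. The three remaining pairs with this sum are equally likely and partition the cards she does not hold. So each of these cards is still Bob's with probability $1/3$.

Bob may now announce the sum of his cards, since Eve already knows it. We will see that he could not have said anything at all had he spoken first. Thus Alice's announcement \emph{prepares} one for Bob. If Eve held three cards, no preparation would be enough.

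However, Alice still does not know the deal. She sees two pairs with the announced sum and cannot tell which is Bob's. The trouble is that Eve's hand contains a hand that Bob might hold. The same happens, more generally, when Eve's hand together with $k$ further cards contains one.

Our protocol therefore has two rounds. In the first, Alice prepares an announcement for each of the other agents, which rules out most hands but does not identify the true one. In the second, she uses the freedom gained in this way to separate the deals that remain.

\section{Formalizing the problem}\label{formal}

The agents are Alice and $\bob_1,\dots,\bob_m$. A \emph{distribution type} gives them $a,b_1,\dots,b_m\geq1$ cards, respectively, and gives Eve $e$ cards. A \emph{deal} is a partition of the $n$-card deck $\Omega$ into hands of these sizes, and is chosen uniformly. We write $E$ for Eve's hand.

\begin{definition}[Protocol]
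A \emph{protocol} is a finite rooted tree whose edges are called \emph{tokens}. Each internal node specifies an agent and, for each hand she may hold, a probability distribution on the outgoing tokens. A \emph{run} is a path from the root that has positive probability. Its \emph{state} is the conditional distribution of the deal given the run.
\end{definition}

As in \cite{ss1,almost}, these distributions are arbitrary. The protocols of \cite{shifted}, where tokens are chosen uniformly from a set, are a special case. Our impossibility result covers them, but our constructions need the general definition.

In any state, the probability of a deal is proportional to a product of one \emph{weight} per agent. An agent's weight is a function of her hand, namely the probability that she chooses her own tokens of the run. A deal is \emph{possible} if it has positive probability.

\begin{definition}[Informativity and perfect safety]
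An agent \emph{knows the deal} in a state if different possible deals give her different hands. A protocol is \emph{informative} if every agent knows the deal at the end of every complete run.

A state is \emph{perfectly $k$-safe} if, given any possible value of $E$, the owners of any $k$ or fewer cards have the same joint distribution as they had initially given $E$. A protocol is perfectly $k$-safe if all its states are.
\end{definition}

A mixture of perfectly $k$-safe states is perfectly $k$-safe, so only complete runs need to be checked. We will use two kinds of announcement.

\emph{Splitting.} If an agent's weight is a finite sum $w=\sum_\alpha w_\alpha$ of non-negative functions, she may announce $\alpha$ with probability $w_\alpha/w$. Her weight becomes $w_\alpha$.

\emph{Renaming.} At the start, Alice may acquire any non-zero weight $w\geq0$, up to a public renaming of the cards. Holding $A$, she announces a permutation $\pi$ of $\Omega$ with probability proportional to $w(\pi[A])$. The normalizing constant does not depend on $A$. This device is used in \cite{shifted,ss1}.

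We will also need Gottlieb's theorem \cite{gottlieb}: if $r\leq\min(h,n-h)$, the inclusion matrix between the $r$-subsets and the $h$-subsets of an $n$-set has rank $\binom nr$.

\section{Small hands must remain silent}\label{silent}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
Let Bob hold $b$ cards, and write $B$ for his hand. Replace $k$ by $\min(k,b)$. The hypothesis $e>2b-2k$ still holds, because $e\geq1$. We show by induction on runs that, in a perfectly $k$-safe protocol, Bob's weight is always constant. It follows that exchanging a card between Bob and Eve preserves possibility, so no other agent ever knows the deal.

Suppose that Bob's weight is constant in the state $\mu$. Then $B$ is a uniform $b$-subset of $B\cup E$, given this union. For disjoint sets $E_0,K$ of sizes $e,k$ we get
\[
\mu(E=E_0,\ K\subseteq B)=\binom{b+e}{b}^{-1}\mu(E_0\cup K\subseteq B\cup E).
\]
By safety, the left-hand side does not depend on $K$. Hence $\mu(U\subseteq B\cup E)$ takes the same value on two $(e+k)$-sets $U$ that differ by one exchange, and therefore on all of them. (This step extends \cite[Theorem 6.10]{ss2}.) By averaging, $\mu(U\subseteq B\cup E)$ has its initial value whenever $|U|\leq e+k$. Since $e+k\geq 2b-k+1$, every event $\{B=B_0,\ T\subseteq E\}$ with $|T|\leq b-k+1$ also has its initial probability.

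Now let Bob send a given token with probability $u(B)$. For disjoint $K,T$ put
\[
\pi(K;T)=\sum_{B\supseteq K,\ B\cap T=\varnothing}u(B),
\qquad
\theta_\ell=\binom e\ell\Big/\binom{n-b}\ell .
\]
If $|T|\leq b-k+1$, the probability that the token is sent, $K\subseteq B$ and $T\subseteq E$ is $\theta_{|T|}\pi(K;T)/\binom nb$.

Let $|K|<k$, $\ell=|T|\leq b-k$ and $c\notin K\cup T$. Condition on the token, on any possible $E$ avoiding $c$, and on $K\subseteq B$. By safety, Bob then holds $c$ with probability $\lambda=(b-|K|)/(n-e-|K|)<1$. Summing over $E\supseteq T$ gives
\[
\theta_\ell\,\pi(K\cup\{c\};T)=\lambda\big(\theta_\ell\,\pi(K;T)-\theta_{\ell+1}\,\pi(K;T\cup\{c\})\big).
\]
Also $\pi(K;T)=\pi(K\cup\{c\};T)+\pi(K;T\cup\{c\})$. As $\ell\leq e$, we have $\theta_\ell>\lambda\theta_{\ell+1}$. The two equations therefore express both $\pi(K\cup\{c\};T)$ and $\pi(K;T\cup\{c\})$ as multiples of $\pi(K;T)$, with ratios depending only on $|K|$ and $|T|$.

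By induction, $\pi(K;T)$ depends only on $|K|$ and $|T|$ whenever $|K|\leq k$ and $|T|\leq b-k$. Write a hand as $K\cup T$ with $|K|=k$ and $|T|=b-k$. Then
\[
u(K\cup T)=\sum_{T'\subseteq T}(-1)^{|T'|}\pi(K;T')
\]
is independent of the hand, and Bob's weight remains constant.
\end{proof}

The same argument shows that the deck cannot be arbitrary in Theorem~\ref{main}(2). Suppose that every agent holds between $k$ and $e+k$ cards, and that all weights are constant except perhaps Alice's weight $w$. The first step of the proof shows that $\sum_{A\cap U=\varnothing}w(A)$ is the same for all $(e+k)$-sets $U$. By Gottlieb's theorem, $w$ is constant. This applies to each agent, so nobody can be the first to convey information.

\section{Analytic preliminaries}\label{prelim}

Expectations, inner products and norms on a finite set refer to the uniform probability measure, unless another is named.

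Safety will be expressed by several overlapping systems of linear equations. The next lemma, a variant of the method of alternating projections \cite{halperin}, turns an approximate solution into an exact one. It only requires us to compare the systems in pairs.

\begin{lemma}[Gluing]\label{glue}
Let $V_1,\dots,V_N$ be spaces of real functions on a finite set $X$, with linear functionals $\Lambda_v$ on $V_v$. For $v\neq v'$, let $V_{vv'}=V_{v'v}$ be a subspace of $V_v\cap V_{v'}$. Let $q$ be a function on $X$, let $R\geq1$, and suppose that:
\begin{enumerate}
\item[(a)] the orthogonal projections $P_v,P_{vv'}$ onto these spaces have norm at most $R$ with respect to $\|\cdot\|_\infty$;
\item[(b)] $|\Lambda_v(f)-\E(qf)|\leq\varepsilon\|f\|_1$ for $f\in V_v$;
\item[(c)] $\Lambda_v=\Lambda_{v'}$ on $V_{vv'}$;
\item[(d)] $|\langle f,f'\rangle|\leq\eta\|f\|_2\|f'\|_2$ whenever $f\in V_v$, $f\perp V_{vv'}$ and $f'\in V_{v'}$.
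\end{enumerate}
Put $C=(3R)^{2N+2}$. If $t\geq2$ and $C\eta^{2/t}\leq1$, there is $q'$ such that $\E(q'f)=\Lambda_v(f)$ for all $v$ and $f\in V_v$, and $\|q'-q\|_\infty\leq C|X|^{1/t}\varepsilon$.
\end{lemma}

\begin{proof}
Let the \emph{residual} $r_v\in V_v$ represent the functional $f\mapsto\Lambda_v(f)-\E(qf)$. By (a), (b) and duality, $\|r_v\|_\infty\leq R\varepsilon$. By (c), $P_{vv'}r_v=P_{vv'}r_{v'}$, and this remains true however we change $q$.

By (d), the operator $P_{v'}P_v-P_{vv'}$ has $2$-norm at most $\eta$. By Riesz--Thorin interpolation, its $t$-norm is at most $\eta'=2R^2\eta^{2/t}\leq1$, and each projection has $t$-norm at most $R$.

Adding $r_v$ to $q$ makes $r_v$ zero and replaces every other $r_{v'}$ by
\[
r_{v'}-P_{v'}r_v=(1-P_{vv'})r_{v'}-(P_{v'}P_v-P_{vv'})r_v ,
\]
whose $t$-norm is at most $2R\|r_{v'}\|_t+\eta'\|r_v\|_t$. Do this for $v=1,\dots,N$ in turn, starting from residuals of $t$-norm at most $M$. All norms stay below $(3R)^NM$. Each residual vanishes at some point, so at the end its norm is at most $\eta'(3R)^{2N}M\leq M/2$.

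Repeating this sweep, $q$ converges to an exact solution $q'$ with $\|q'-q\|_t\leq 2N(3R)^NR\varepsilon\leq C\varepsilon$. Finally, $\|\cdot\|_\infty\leq|X|^{1/t}\|\cdot\|_t$.
\end{proof}

To check (d) we use the following consequence of the Cauchy--Schwarz inequality. Let $\kappa$ be a matrix such that $|\kappa-1|$ has average at most $\theta$ on every row and every column. Then, for functions $g$ of the row and $g'$ of the column,
\begin{equation}\label{schur}
|\E(\kappa gg')-\E g\,\E g'|\leq\theta\|g\|_2\|g'\|_2 .
\end{equation}

Splitting requires an exact decomposition of a weight. It will be enough to decompose all nearby weights approximately.

\begin{lemma}\label{convex}
Let $\mathcal C$ be a convex subset of a finite-dimensional real normed space, and let $r>0$. If every $q$ with $\|q-q_0\|\leq r$ is at distance less than $r$ from $\mathcal C$, then $q_0\in\mathcal C$.
\end{lemma}

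\begin{proof}
Otherwise some functional $\Lambda$ of norm one satisfies $\Lambda\leq\Lambda(q_0)$ on $\mathcal C$. Choose a unit vector $u$ with $\Lambda(u)=1$. Then $q_0+ru$ is at distance at least $r$ from $\mathcal C$.
\end{proof}

An event holds \emph{with overwhelming probability} if its failure probability decays faster than every power of $n$. Polynomially many such events, with uniform bounds, may be assumed to hold together.

\begin{lemma}\label{conc}
Consider a finite family of $[0,1]$-valued functions of independent random variables. Suppose that each function depends on at most $h$ variables, and that each variable affects at most a fraction $\theta$ of the functions. With overwhelming probability, the average of the functions is within $\sqrt{h\theta}\,\ln n$ of its mean.
\end{lemma}

\begin{proof}
The $j$th variable changes the average by at most the fraction $d_j$ of functions it affects, and $\sum d_j^2\leq h\theta$. McDiarmid's inequality \cite{mcdiarmid} bounds the probability of a deviation $u$ by $2\exp(-2u^2/\sum d_j^2)$.
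\end{proof}

\section{The prepared colouring protocol}\label{protocol}

\begin{definition}[Suitable parameters]
The parameters $k,e,b_1,\dots,b_m$ are \emph{suitable} if $2b-e\geq40k$, where $b=\min_i b_i$. In particular, $b\geq20k$.
\end{definition}

In this section and the next we fix suitable parameters and put $s=e+\sum_i b_i$. Alice holds the other $n-s$ cards, and $n\to\infty$. Implied constants may depend on the parameters. We regard Alice's weight as a function $q$ of the $s$-set $S$ of cards she lacks. For now, our goal is that Alice learn the deal.

\subsection{Views}

Let $X$ be the set of injective maps $x\colon\{1,\dots,s\}\to\Omega$. For a set $I$ of positions, $x_I$ is the restriction of $x$ to $I$ and $x[I]$ is its image. We identify functions of $S$ with symmetric functions on $X$.

\begin{definition}
A \emph{slot} is a pair $(i,I)$, where $I$ is a set of $b_i$ positions. A \emph{view} $v$ consists of slots $(1,I_1),\dots,(m,I_m)$ with the $I_i$ disjoint, and a set $U$ made up of the $e$ remaining positions together with $k$ other, \emph{tested} positions.
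\end{definition}

A view turns $x$ into a deal: $\bob_i$ holds $x[I_i]$, and Eve holds the cards in the remaining positions. Thus $x_U$ lists Eve's hand and $k$ cards about which she is curious.

\begin{lemma}\label{criterion}
The state with weights $q,w_1,\dots,w_m$ is perfectly $k$-safe provided that, for every view, $\E\big[q\prod_i w_i(x[I_i])\mid x_U\big]$ depends only on Eve's hand.
\end{lemma}

\begin{proof}
Order each hand at random. The condition says that, given $E$, the cards in any $k$ positions of the hands of the $\bob_i$ form a uniform injective tuple outside $E$. Hence each assignment of at most $k$ cards to the $\bob_i$ has its initial probability given $E$. Assignments involving Alice follow by inclusion--exclusion.
\end{proof}

When comparing views $v,v'$, we mark the data of $v'$ with primes. A slot of either view is \emph{shared} if it is also a slot of the other view, or if its positions lie in the other view's set $U$. Since $e+k<2b$, the set $U$ contains at most one slot of $v'$. Such a slot has at most $k$ positions in $U'$, so if there is one then
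\begin{equation}\label{small}
|U\cap U'|\leq e+2k-b\leq b-4k .
\end{equation}
This is where the factor two enters.

\subsection{Labels}

Let $Q$ be an odd integer with $Q\sim\exp((\ln n)^{2/3})$, so that $Q=n^{o(1)}$. Put $\delta=2/Q$, and let $\omega$ be a primitive $Q$th root of unity.

\begin{lemma}\label{labels}
For large $n$ there are \emph{labels} $\xi_i\colon\binom\Omega{b_i}\to\mathbb Z_Q$ and non-negative functions $p_{i,j}$ on $\binom\Omega{b_i}$, for $j\in\mathbb Z_Q$, with the following properties.
\begin{enumerate}
\item[(L1)] Fix some cards and draw further distinct cards uniformly, at most $2s$ in all. Form $h$ hands from these cards in prescribed ways, hands for the same agent being distinct. If each contains at least $\ell\geq1$ drawn cards, their labels take any given values with probability $Q^{-h}+O(n^{-\ell/2}\ln n)$.
\item[(L2)] Let $\Psi=\prod\omega^{\gamma_{i,I}\xi_i(x[I])}$, the product being over the distinct slots of two views. If $\gamma_{i,I}\neq0$ in $\mathbb Z_Q$ for a slot contained in neither $U$ nor $U'$, then for all $y,y'$,
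\[
|\E[y(x_U)\,y'(x_{U'})\,\Psi]|=O(n^{-1/2})\|y\|_2\|y'\|_2 .
\]
\item[(L3)] We have $\sum_jp_{i,j}=1$. If $\xi_i(B)\in\{j-1,j\}$ then $|2p_{i,j}(B)-1|\leq n^{-2k+o(1)}$, and otherwise $p_{i,j}(B)=0$.
\item[(L4)] For each slot $(i,I)$, the mean of $p_{i,j}(x[I])$ given any $b_i-4k$ or fewer coordinates of $x$ is exactly $1/Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all labels independently and uniformly. Lemma~\ref{conc} gives (L1).

For (L2), the slot in question has at least $b-k\geq2$ positions outside one of $U,U'$. So we may choose distinct positions $u\in I\setminus U$ and $u'\in I\setminus U'$. Fix all other coordinates. Then $y$ depends only on $x_{u'}$ and $y'$ only on $x_u$, and we absorb into them the factors of $\Psi$ that do not involve both positions. The other factors form a symmetric matrix indexed by $(x_u,x_{u'})$, with zero diagonal. Its entries above the diagonal are independent, with mean zero and modulus one. By Hoeffding's inequality and a net of size $\exp(O(n))$ on the unit sphere, its norm is $O(\sqrt n)$ with overwhelming probability. Averaging over the fixed coordinates gives (L2).

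Fix such labels and an agent $i$, and put $d=b_i-4k$. A hand $B$ with label $j$ will have $p_{i,j}(B)=\frac12+\zeta(B)$ and $p_{i,j+1}(B)=\frac12-\zeta(B)$. For a $d$-set $Y$, let $N_j(Y)$ be the number of hands containing $Y$ with label $j$, and let $Z_j(Y)$ be the sum of $\zeta$ over these hands. By inclusion--exclusion, (L4) holds if
\[
Z_j(Y)-Z_{j-1}(Y)=\frac1Q\binom{n-d}{4k}-\frac{N_j(Y)+N_{j-1}(Y)}2
\]
for all $j,Y$. The right-hand sides sum to zero over $j$. By (L1), these equations have a solution with $|Z_j(Y)|\leq n^{2k+o(1)}$.

We realize this solution by local corrections, as in \cite{barber}. By (L1), there are $n^{b_i-o(1)}$ sets $F\supseteq Y$ of size $b_i+d$ all of whose $b_i$-subsets have label $j$. By Gottlieb's theorem, each $F$ carries a bounded function on $\binom F{b_i}$ whose sum is $1$ over the supersets of $Y$ and $0$ over the supersets of any other $d$-set. Average these functions over $F$, multiply by $Z_j(Y)$, and sum over $j,Y$ to obtain $\zeta$. A hand is affected by $O(n^d)$ pairs $(F,Y)$, so $|\zeta|\leq n^{d+2k-b_i+o(1)}=n^{-2k+o(1)}$.
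\end{proof}

\subsection{Colours}

Each $\bob_i$ will first announce some $j_i$, with probability $p_{i,j_i}$. Once these are fixed, put $w_i=2p_{i,j_i}$ and let $\mathcal P_i$ be the support of $w_i$. A \emph{candidate} for $S$ is a deal in which Alice lacks $S$ and each $\bob_i$ holds a member of $\mathcal P_i$. Let $\mathcal N_i(E)$ consist of the members of $\mathcal P_i$ with at most $k$ cards outside $E$.

Put $L=n^{4k}$. A \emph{colouring} $\chi$ consists of maps $\chi_i\colon\binom\Omega{b_i}\to\{1,\dots,L\}$. It gives each deal a colour vector $\col=(c_1,\dots,c_m)$.

\begin{definition}[Admissibility]
A pair $(E,\col)$ is \emph{admissible} for $\chi$ if, for each $i$, the members of $\mathcal N_i(E)$ have distinct colours, all different from $c_i$. A set $S$ is admissible if its candidates have distinct colour vectors and the pair $(E,\col)$ of each candidate is admissible.
\end{definition}

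\begin{definition}[Prepared colouring protocol]
The protocol has four steps.
\begin{enumerate}
\item By renaming, Alice acquires a weight $q_0$.
\item Each $\bob_i$, holding $B_i$, announces $j_i$ with probability $p_{i,j_i}(B_i)$.
\item Alice splits her weight as $q_0=\sum_\alpha q_\alpha$, in a way that depends on $j_1,\dots,j_m$. Each $\alpha$ comes with a colouring for which every $S$ with $q_\alpha(S)>0$ is admissible.
\item Each $\bob_i$ announces the colour of $B_i$.
\end{enumerate}
\end{definition}

By admissibility, Alice knows the deal at the end. What must be proved is the following.

\begin{theorem}\label{core}
For suitable parameters and sufficiently large $n$, the weights and colourings can be chosen so that the prepared colouring protocol is perfectly $k$-safe.
\end{theorem}

\section{Perfect safety of the prepared colouring protocol}\label{safety}

\subsection{The first round}

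\begin{lemma}\label{first}
There is a symmetric $q_0$ with $\|q_0-1\|_\infty=o(1)$ such that, for every view and all $j_1,\dots,j_m$,
\[
\E\Big[q_0\prod_ip_{i,j_i}(x[I_i])\ \Big|\ x_U\Big]=Q^{-m}.
\]
\end{lemma}

\begin{proof}
For a set $U_0$ of positions and a set $\mathcal M$ of slots, none contained in $U_0$, let $V(U_0,\mathcal M)$ be spanned by the functions $y(x_{U_0})\prod_{(i,I)\in\mathcal M}p_{i,j_{i,I}}(x[I])$. Let $V_v$ be the space given by $U$ and the slots of $v$. Let $V_{vv'}$ be the space given by $U\cap U'$ and the shared slots. Since $\sum_jp_{i,j}=1$, it is contained in both $V_v$ and $V_{v'}$.

It is convenient to complexify and to change basis. For $\gamma\in\mathbb Z_Q$ put
\[
\phi_{i,\gamma}=\frac2{1+\omega^\gamma}\sum_j\omega^{\gamma j}p_{i,j}.
\]
Then $\phi_{i,0}=1$. Since $Q$ is odd, $|1+\omega^\gamma|\geq1/Q$, so (L3) gives $|\phi_{i,\gamma}-\omega^{\gamma\xi_i}|\leq n^{-2k+o(1)}$. Call a product of one function $\phi_{i,\gamma}(x[I])$ for each slot of $\mathcal M$ a \emph{monomial}.

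By (L1), on each fibre of $x_{U_0}$ the Gram matrix of the $n^{o(1)}$ monomials is within $n^{-1/2+o(1)}$ of the identity. So each $f\in V(U_0,\mathcal M)$ is uniquely a sum $\sum_\Phi y_\Phi(x_{U_0})\Phi$ over monomials, with $\|y_\Phi\|_r\leq n^{o(1)}\|f\|_r$ for $r=1,2$. Moreover, condition (a) of Lemma~\ref{glue} holds with $R=n^{o(1)}$.

For $f\in V_v$ define $\Lambda_v(f)=\E y_1$, where $y_1$ is the coefficient of the trivial monomial. Equivalently, $\Lambda_v(y\prod_i p_{i,j_i})=Q^{-m}\E y$. By (L1), condition (b) holds for $q=1$ with $\varepsilon=n^{-1/2+o(1)}$.

\paragraph{Condition (c).}
Consider $f=y(x_{U\cap U'})\Phi\in V_{vv'}$. If $\Phi=1$, both functionals give $\E y$. Otherwise we claim that both vanish. If $\Phi$ is non-trivial on a slot of $v$, then $\Lambda_v(f)=0$ by definition. If not, then $\Phi=\phi_{i,\gamma}(x[I'])$ with $\gamma\neq0$, for the one slot of $v'$ inside $U$. In this case $\Lambda_v(f)=\E f$, which is zero by \eqref{small} and (L4). The same reasoning applies to $v'$.

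\paragraph{Condition (d).}
It suffices to treat $f'=y'(x_{U'})\Phi'$ for a single monomial of $v'$. We find $f''\in V_{vv'}$ such that
\begin{equation}\label{angle}
|\langle y(x_U)\Phi,\ f'-f''\rangle|\leq n^{-1/2+o(1)}\|y\|_2\|y'\|_2
\end{equation}
for every $y$ and every monomial $\Phi$ of $v$. If $\Phi'$ is non-trivial on an unshared slot, take $f''=0$ and apply (L2).

Otherwise, let $\mathcal J$ be the set of slots of $v$ inside $U'$. Let $y''$ be the orthogonal projection of $y'$ onto $V(U\cap U',\mathcal J)$, and put $f''=y''\Phi'\in V_{vv'}$. Note that $y'-y''$ is a function of $x_{U'}$. If $\Phi\overline{\Phi'}$ has a non-zero net exponent on a slot contained in neither $U$ nor $U'$, then (L2) again gives \eqref{angle}.

In the remaining case, $\Phi\overline{\Phi'}$ is, up to an error $n^{-2k+o(1)}$, a bounded function of $x_U$ times the factor $\Phi_{\mathcal J}$ of $\Phi$ coming from $\mathcal J$. By the choice of $y''$, the function $\Phi_{\mathcal J}\overline{(y'-y'')}$ of $x_{U'}$ has mean zero given $x_{U\cap U'}$. Given $x_{U\cap U'}$, the tuples $x_{U\setminus U'}$ and $x_{U'\setminus U}$ are related only by being disjoint. Hence \eqref{schur}, with $\theta=O(1/n)$, proves \eqref{angle}.

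Thus (d) holds with $\eta=n^{-1/2+o(1)}$. Lemma~\ref{glue} with $t=4s$ gives a solution within $n^{-1/4+o(1)}$ of $1$. Permuting the positions permutes the equations, so we may symmetrize this solution.
\end{proof}

\subsection{Random colourings}

From now on $j_1,\dots,j_m$ are fixed, and $W_v(x)=\prod_iw_i(x[I_i])$. Choose all colours independently and uniformly. In the next lemma, ``overwhelming probability'' refers to this choice.

\begin{lemma}\label{random}
Each instance of the following holds with overwhelming probability.
\begin{enumerate}
\item[(C1)] Let $\mathcal M$ be a set of slots of one view, each with at most $2k$ positions in a set $U_0$. Let $F\colon X\to[0,2]$ be independent of the $\chi_i$ with $(i,I)\in\mathcal M$. For all $z$ and $\col$,
\[
\E\Big[F\prod_{(i,I)\in\mathcal M}L\one[\chi_i(x[I])=c_i]\ \Big|\ x_{U_0}=z\Big]=\E[F\mid x_{U_0}=z]+O(n^{-5k}\ln n).
\]
\item[(C2)] Fix and draw cards as in (L1). Call a set \emph{loose} if it has at least $14k$ drawn cards and at most $k$ cards that are neither fixed nor drawn. Let $B$ be a loose hand for $\bob_l$ formed in a prescribed way, $c$ a colour, $\Gamma$ a set of at most $2^s$ colours, and $i\leq m$. Say that there is an \emph{accident} if $\chi_l(B)=c$ and, in addition, $\chi_i$ repeats a colour on loose sets or gives a colour in $\Gamma$ to a loose set (other than $B$, if $i=l$). Then accidents occur in a fraction $O(n^{-6k})$ of the draws.
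\end{enumerate}
\end{lemma}

\begin{proof}
For (C1), consider one slot and fix all coordinates outside $I\setminus U_0$. At least $18k$ coordinates remain free. By Lemma~\ref{conc}, the average of $F\cdot(L\one[\chi_i(x[I])=c_i]-1)$ over them is $O(Ln^{-9k}\ln n)$. The factors of the other slots do not depend on these coordinates. By induction on $|\mathcal M|$, any product of those factors has conditional mean $O(1)$. So we may replace the factors by $1$ one at a time.

For (C2), a given draw has $O(n^k)$ loose sets of size $b_i$, so it has an accident with probability $O(n^{2k}/L^2)=O(n^{-6k})$. A given set is loose in a fraction $O(n^{-14k})$ of the draws. Lemma~\ref{conc} bounds the deviation by $O(n^{-13k/2}\ln n)$.
\end{proof}

Let $X_\chi$ be the set of $x\in X$ with admissible image. A \emph{cell} of a view $v$ is a set
\[
\{x\in X: x_U=z,\text{ and }x[I_i]\in\mathcal P_i\text{ has colour }c_i\text{ for all }i\}.
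\]
It determines a pair $(E,\col)$, and we call the cell admissible if this pair is. Inadmissible cells are disjoint from $X_\chi$. A point $x$ of a cell is \emph{clean} if every slot $(i,I)$ with $x[I]\in\mathcal P_i$ is a slot of $v$ or lies in $U$.

\begin{lemma}\label{cells}
With overwhelming probability, every cell occupies a fraction $(1+O(\delta))(\delta/L)^m$ of its fibre $\{x_U=z\}$, and all but a fraction $O(\delta)$ of its points are clean. If the cell is admissible, all but a fraction $O(\delta)$ of its points lie in $X_\chi$.
\end{lemma}

\begin{proof}
The first two claims follow from (C1) and (L1), since requiring one more slot, not contained in $U$, to hold a member of $\mathcal P_i$ costs a further factor $(1+o(1))\delta$.

Let $x$ be a clean point of an admissible cell, with image $S$ and hands $B_i=x[I_i]$. Two disjoint hands do not fit among the cards of $z$. So every other candidate for $S$ is obtained by replacing a single hand $B_l$ by a set $B'$ of cards of $z$. Such a $B'$ belongs to $\mathcal N_l(E)$. Since $(E,\col)$ is admissible, all candidates have distinct colour vectors.

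It remains to consider the pair $(E',\col')$ of such a candidate. As $E'$ avoids $B'$, it has at most $e+k-b$ cards of $z$. Every member of $\mathcal N_i(E')$ therefore has at least $2b-e-2k$ cards of $S$ outside $z$. Regarding $z$ as fixed and the rest of $x$ as drawn, these members are loose, and so is $B_i$.

Consequently, if $(E',\col')$ fails to be admissible at agent $i$, there is an accident for $\chi_i$, with $B=B_i$, $c=c_i$, and $\Gamma$ the set of colours of the $b_i$-sets of cards of $z$. Here we use that $B_l$ and $B'$ have different colours. This accident depends only on $\chi_i$. Apply (C2), and then (C1) to the other $m-1$ slots. The points of the cell with an accident occupy at most a fraction $L^{-m}n^{-k+o(1)}$ of the fibre, which is negligible.
\end{proof}

\subsection{Balancing Eve's hands}

Let $\mathcal S$ be the linear space of symmetric $q$ such that, for every view, $\E[qW_v\mid x_U]$ depends only on Eve's hand. It contains $q_0$. Before choosing $\chi$, fix any $q\in\mathcal S$ with $\|q-1\|_\infty\leq1/2$, and write
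\begin{equation}\label{defG}
\E[qW_v\mid x_U]=\delta^mG(E).
\end{equation}
By symmetry $G$ does not depend on $v$, and by (L1) it is bounded. All estimates below are uniform in $q$.

We next decide how likely each hand of Eve is to be once $\col$ has been announced. This cannot be done freely. Alice may be unable to distinguish two deals in which $\bob_l$ and Eve exchange all but at most $k$ of his cards, and both deals then receive the same weight from her. The following equations will take care of this.

Given $\col$, a \emph{link} is a tuple $\lambda=(l,Z,K,c)$, where $Z,K$ are disjoint sets of cards, $|K|\leq k$, $|Z|=e-b_l+|K|$, and $c\neq c_l$. For a link, $T$ ranges over the sets of size $b_l-|K|$ that avoid $Z\cup K$. Let $J_\lambda(T)$ be the indicator that $T\cup K$ lies in $\mathcal P_l$ and has colour $c$.

\begin{lemma}\label{balance}
With overwhelming probability, for every $\col$ there is a function $G_\col$ on $e$-sets with the following properties. It vanishes at $E$ if $(E,\col)$ is inadmissible, and otherwise $|G_\col(E)-G(E)|\leq n^{-k+o(1)}$. For every link and every set $Y$ of at most $2k$ cards,
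\begin{equation}\label{link}
\sum_{T\supseteq Y}G_\col(Z\cup T)\,w_l(T\cup K)\,J_\lambda(T)
=\frac1L\sum_{T\supseteq Y}G(Z\cup T)\,w_l(T\cup K).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider sets $Y$ of size exactly $2k$ that avoid $Z\cup K$. For a function $g$ on $e$-sets put
\[
(\mathsf Tg)(\lambda,Y)=\frac L\delta\,\E_{T\supseteq Y}\big[g(Z\cup T)\,w_l(T\cup K)\,J_\lambda(T)\big].
\]
Let $\iota(E)$ be the indicator that $(E,\col)$ is admissible. Regard $Z,K,Y$ as fixed and $T\setminus Y$ as drawn. Then $T\cup K$ is loose. So is every member of $\mathcal N_i(Z\cup T)$, as it has at least $2b-e-4k$ drawn cards. Since $c\neq c_l$, (C2) with $\Gamma=\{c_i\}$ gives
\begin{equation}\label{rare}
\|\mathsf T(1-\iota)\|_\infty\leq n^{-2k+o(1)}.
\end{equation}
By this and Lemma~\ref{conc}, $\mathsf T(\iota G)$ is within $n^{-2k+o(1)}$ of the value that \eqref{link} prescribes for $\mathsf TG_\col$.

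We claim that for every array $\rho(\lambda,Y)$ bounded by $1$ there is $g$ with
\[
\|g\|_\infty=O(n^k),\qquad\|\mathsf T(\iota g)-\rho\|_\infty\leq1/2 .
\]
Applying the claim repeatedly to the remaining error then proves the lemma.

For each $\lambda$, extend $\rho(\lambda,\cdot)$ by zero to tuples with repetitions and take its Hoeffding decomposition. That is, write $\rho(\lambda,Y)=\sum_{Y'\subseteq Y}y_\lambda(Y')$, where the $y_\lambda$ are bounded, symmetric and have mean zero in each argument. Then $\sigma_\lambda(T)=\sum_{Y'\subseteq T,\,|Y'|\leq2k}y_\lambda(Y')$ has mean $\rho(\lambda,Y)+O(1/n)$ over $T\supseteq Y$. Define
\[
g(E)=\sum_{(\lambda,T)\,:\,Z\cup T=E}\sigma_\lambda(T)\big(J_\lambda(T)-\delta/L\big).
\]
For fixed $l,Z,K$ the sum over $c$ is $O(1)$, so $\|g\|_\infty=O(n^k)$. By \eqref{rare} and (L3), we may drop $\iota$ and the factor $w_l$ when computing $\mathsf T(\iota g)$, at a cost of $o(1)$.

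We evaluate it at $\lambda_0=(l_0,Z_0,K_0,c_0)$ and $Y_0$, writing $T_0$ for the averaged set, whose cards we list in random order.

\paragraph{Terms with $(l,Z,K)=(l_0,Z_0,K_0)$.}
When $J_{\lambda_0}(T_0)=1$, these terms add up to $\sigma_{\lambda_0}(T_0)+O(\delta)$. After fixing any $4k$ or fewer cards of $T_0$, at least $15k$ remain free, so $J_{\lambda_0}$ has mean $(1+o(1))\delta/L$ by (L1) and Lemma~\ref{conc}. Each summand of $\sigma_{\lambda_0}$ depends on at most $2k$ cards. Hence these terms contribute $\rho(\lambda_0,Y_0)+o(1)$.

\paragraph{The other terms.}
Expand $\sigma_\lambda$, and group the terms according to $l$, $K$ and the positions of $T$ and $Y'$ within $Z_0\cup T_0$. There are $O(n^k)$ groups. In one group, condition on $T_0$ avoiding $K$, and fix all cards of $T_0$ except those in $T\setminus(Y_0\cup Y')$. This leaves at least $2(b-k)-e-4k\geq34k$ free cards, and the coefficient $y_\lambda(Y')$ now depends only on $c$.

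The hands $T\cup K$ and $T_0\cup K_0$ both contain all the free cards. They are different sets or belong to different agents. By (L1) and Lemma~\ref{conc}, for every $c$ the mean of $J_{\lambda_0}(T_0)(J_\lambda(T)-\delta/L)$ is $O(n^{-17k}\ln n)$. Altogether these terms contribute $O(n^kL^2\delta^{-1}n^{-17k}\ln n)=o(1)$.

The concentration events used here do not depend on $\rho$, so the claim holds for all $\rho$ at once.
\end{proof}

\subsection{The second round}

\begin{lemma}\label{second}
With overwhelming probability there is a symmetric $q_\chi\geq0$, vanishing outside $X_\chi$ and within $o(1)$ of $q$ on $X_\chi$, such that for every $\col$ the weights $q_\chi$ and $w_i\one[\chi_i=c_i]$ satisfy the condition of Lemma~\ref{criterion}.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{glue} on $X_\chi$. Let $V_v$ be spanned by the restrictions of the functions $\one_CW_v$, where $C$ is an admissible cell of $v$. Let $M$ be the size of a fibre $\{x_U=z\}$ of $X$. For a cell $C$ with pair $(E,\col)$, put
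\[
\Lambda_v(\one_CW_v)=\nu\,G_\col(E),\qquad \nu=(\delta/L)^mM/|X_\chi| .
\]
This formula is also valid for inadmissible cells, where both sides vanish. By (C1), \eqref{defG} and Lemma~\ref{cells}, for admissible $C$ the mean of $q\one_CW_v$ on $X_\chi$ is $\nu(G(E)+O(\delta))$, and $\|\one_CW_v\|_1\sim\nu$. The cells are disjoint, so (b) holds with $\varepsilon=O(\delta)$.

Suppose first that some slot of $v$ or $v'$, say of $v'$, is not shared. Put $V_{vv'}=0$. Then $W_{v'}$ vanishes at the clean points of the cells of $v$. By Lemma~\ref{cells} and Cauchy--Schwarz, (d) holds with $\eta=O(\sqrt\delta)$.

Now suppose that all slots are shared. Either the views have the same slots, or they differ for exactly one agent $l$, with $I'_l\subseteq U$ and $I_l\subseteq U'$. Let $W^*$ be the product of the $w_i(x[I])$ over the $m$ or $m+1$ distinct slots. A \emph{joint cell} $C^*$ is given by fixing $x_{U\cap U'}$ and requiring each of these slots to hold a member of $\mathcal P_i$ of a specified colour. Let $V_{vv'}$ be spanned by the restrictions of the $\one_{C^*}W^*$. It lies in both $V_v$ and $V_{v'}$. All our spaces have bases of disjointly supported functions whose non-zero values are $1+o(1)$, so (a) holds with $R=2$.

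\paragraph{Condition (c).}
If the slots are the same, both functionals send $\one_{C^*}W^*$ to $\nu G_\col(E)$ times the number of ways to extend $x_{U\cap U'}$ to $e+k$ coordinates.

Otherwise, let $\col$ be the colours of the slots of $v$, and $c$ the colour of $I'_l$. If $c=c_l$, then $C^*$ misses $X_\chi$. So assume that $c\neq c_l$. The joint cell fixes $K=x[I_l\cap I'_l]$ and the set $Z$ of cards that Eve holds in both views, and $\lambda=(l,Z,K,c)$ is a link. With $T=x[I'_l\setminus I_l]$, Eve's hand in $v$ is $Z\cup T$. Therefore
\[
\Lambda_v(\one_{C^*}W^*)=\nu\sum_{x_U}G_\col(Z\cup T)\,w_l(T\cup K)\,J_\lambda(T),
\]
where $x_U$ runs over the extensions of $x_{U\cap U'}$. Up to a constant factor, this is a sum over the sets $T$ that contain at most $k$ given cards and avoid at most $k$ others. By inclusion--exclusion, \eqref{link} lets us replace $G_\col J_\lambda$ by $G/L$. Using \eqref{defG}, we obtain
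\[
\Lambda_v(\one_{C^*}W^*)=\frac{1}{L^{m+1}|X_\chi|}\sum_xq(x)W^*(x),
\]
where $x$ runs over all extensions of $x_{U\cap U'}$ in $X$. This expression is symmetric in $v$ and $v'$.

\paragraph{Condition (d).}
Extend $f\in V_v$ and $f'\in V_{v'}$ to $X$ by their expansions over admissible cells. By Lemma~\ref{cells}, only a fraction $O(\delta)$ of the sum of squares of either function lies outside $X_\chi$. The product $ff'$ is supported on the joint cells.

Fix a joint cell $C^*$. A \emph{row} is a value of $x_{U\setminus U'}$ that avoids the fixed cards and meets the requirement on the slot inside $U$, if there is one. \emph{Columns} are defined likewise from $x_{U'\setminus U}$. We apply (C1) and (L1) twice.
\begin{itemize}
\item Apply them to the slots common to both views, with $U_0=U\cup U'$. The number of points of $C^*$ with a given row and a given disjoint column is then constant up to a factor $1+O(\delta)$.
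\item Apply them to the slot inside $U$, with $U_0$ equal to $U\cap U'$ plus at most one position. Any given card then occurs in a fraction $O(1/n)$ of the rows. The same holds for columns.
\end{itemize}
Hence the sums of $(W^*)^2$ over these sets of points form, after scaling, a matrix to which \eqref{schur} applies with $\theta=O(\delta)$.

On $C^*$ we have $f=gW^*$ and $f'=g'W^*$, with $g$ a function of the row and $g'$ a function of the column. Define $f''=(\E g')W^*$ on each joint cell, and $f''=0$ elsewhere. Then $f''$ restricts to a member of $V_{vv'}$, and $\|f''\|_2=O(\|f'\|_2)$ on $X$. Summing \eqref{schur} over the joint cells gives $|\langle f,f'-f''\rangle|=O(\delta)\|f\|_2\|f'\|_2$ on $X$. Restricting to $X_\chi$ adds a relative error $O(\sqrt\delta)$. Thus (d) holds with $\eta=O(\sqrt\delta)$.

\medskip
Take $t=\sqrt{\ln n}$. As $\ln(1/\delta)\sim(\ln n)^{2/3}$, both $\eta^{2/t}$ and $n^{s/t}\varepsilon$ tend to zero. Lemma~\ref{glue} gives an exact solution within $o(1)$ of $q$, which is therefore positive. Symmetrize it and extend it by zero. The conditional expectations in Lemma~\ref{criterion} are then a constant multiple of $G_\col(E)$.
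\end{proof}

\begin{proof}[Proof of Theorem~\ref{core}]
Take $q_0$ from Lemma~\ref{first}, and fix $j_1,\dots,j_m$. Call a symmetric $q'\geq0$ \emph{resolving} if there is a colouring $\chi$ such that $q'$ vanishes outside $X_\chi$ and, for every $\col$, the weights $q'$ and $w_i\one[\chi_i=c_i]$ satisfy the condition of Lemma~\ref{criterion}. Summing over $\col$ shows that resolving functions lie in $\mathcal S$. Let $\mathcal C$ be the convex cone they generate.

Let $q\in\mathcal S$ satisfy $\|q-q_0\|_\infty\leq1/4$. Lemma~\ref{second} gives a random resolving function $q_\chi$, which we set to zero if the lemma fails. A given $S$ is admissible with probability $1-O(n^{2k}/L)$, since it suffices that each $\chi_i$ be injective on the hands with at most $k$ cards outside $S$. Hence the expectation of $q_\chi$, which belongs to $\mathcal C$, is uniformly within $o(1)$ of $q$.

By Lemma~\ref{convex}, $q_0\in\mathcal C$. So $q_0$ is a finite sum of resolving functions, which Alice uses in the third step. All final states are perfectly $k$-safe by Lemma~\ref{criterion}.
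\end{proof}

\section{Arbitrary distribution types}\label{general}

It remains to allow several large hands and to inform the other agents. For a measure $\mu$ on deals, write $\mu(f)$ for the integral of $f$. Norms still refer to the uniform distribution.

Let $V$ be a space of real functions on deals that is invariant under renaming the cards, with $\dim V\leq D$. For an orthonormal basis $(f_j)$ of $V$, the function $\sum_jf_j^2$ is invariant, and hence equal to $\dim V$. In particular, $\|f\|_\infty\leq\sqrt D\|f\|_2$ on $V$.

\begin{lemma}\label{repair}
For such a space $V$, let $\gamma$ be a non-negative measure with $\gamma(f^2)\geq\|f\|_2^2/4$ on $V$. Let $\Lambda$ be a linear functional with $|\Lambda(f)|\leq\varepsilon\|f\|_2$. There is a unique $h\in V$ with $\gamma(hf)=\Lambda(f)$ for all $f\in V$, and $\|h\|_\infty\leq4\varepsilon\sqrt D$.
\end{lemma}

\begin{proof}
The form $\gamma(hf)$ is positive definite, and $\|h\|_2^2/4\leq\Lambda(h)\leq\varepsilon\|h\|_2$.
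\end{proof}

\subsection{Absorbing large hands}

\begin{lemma}\label{merge}
Let $n$ be sufficiently large in terms of $m$ alone, let $k\geq1$, and put $D=n^{e+3k}$. Suppose that $(1-a/n)^{b_i}\leq D^{-7}$ for all $i$. Then there is a perfectly $k$-safe protocol whose complete run is independent of Eve's hand and after which Alice knows the deal.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the indicators of the events that specify Eve's hand and the owners of at most $k$ cards. Define $V^+$ likewise with $2k$. Then $V^+$ contains $V$ and all products of two members of $V$, and $\dim V^+\leq D$. It suffices to let Alice learn the deal while preserving the mean of every $f\in V$.

We use a vertex argument, as in \cite{rassouli}. Given a state $\mu$ and a space $F$ containing the constants, consider the functions $u\geq0$ on one agent's possible hands with $\mu(uf)=\mu(f)$ for all $f\in F$. They form a polytope containing $1$, whose vertices have at most $\dim F$ non-zero values. By splitting, the agent can therefore reduce her possible hands to at most $\dim F$ while preserving all means on $F$. We call this \emph{thinning}.

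\paragraph{Alice's announcement.}
One such vertex gives a state in which only Alice has a non-constant weight, she has at most $D$ possible hands, and the means on $V^+$ are the initial ones. Let $\mu_1,\dots,\mu_N$ be independent random renamings of this state, where $N=D^3$, and let $\mu$ be their average.

A hand of an agent \emph{fits} the index $r$ if it is possible for that agent in $\mu_r$. A given hand of $\bob_i$ fits $r$ with probability at most $D(1-a/n)^{b_i}\leq N^{-2}$. The same bound holds for Alice, as $\binom na^{-1}\leq(1-a/n)^{b_i}$. Let $\Delta_r$ be the set of deals in which every agent's hand fits $r$ and no other index. By a union bound over the at most $(m+1)2^n$ hands, and by Markov's inequality, we can fix the renamings so that no hand fits more than $n$ indices and
\[
\sum_r\mu(\Delta_r)\geq1-2(m+1)/N.
\]
As $\mu(\Delta_r)\leq1/N$, all but $2(m+1)$ of the $\Delta_r$ have positive probability. Alice brings about the state $\mu$ by renaming.

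\paragraph{Thinning.}
Each agent in turn thins, with $F$ spanned by $V^+$ and the indicators of the $\Delta_r$. Afterwards each has at most $N+D$ possible hands. Choose a possible deal $H^r$ in each $\Delta_r$ of positive probability. These deals give each agent distinct hands, so only $O(D)$ other hands are possible; call them \emph{stray}.

Call $H^r$ \emph{good} if no stray hand fits $r$. All but $O(nD)$ indices have a good deal. If $H^r$ is good, it is the only possible deal whose hands all fit $r$. The hands of any possible deal fit a common index, so no other possible deal gives any agent her hand from $H^r$. Thus all agents know whether the deal is good, and if it is, they all know it. The other deals have total probability $\beta=O(nD/N)$, so $\beta D=o(1)$.

\paragraph{Decoys.}
If $\beta=0$ we are done. Otherwise write the state as $\gamma+\beta\nu$, where $\gamma$ is its restriction to the good deals and $\nu$ is a probability measure. For $f\in V$ we have $\gamma(f^2)\geq(1-\beta D)\|f\|_2^2$. For each deal $J$ in the support of $\nu$, Lemma~\ref{repair} gives $h_J\in V$ with
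\[
\gamma(h_Jf)=\beta\big(\nu(f)-f(J)\big)\quad(f\in V),\qquad\|h_J\|_\infty\leq8\beta D<1 .
\]
By uniqueness, $\sum_J\nu(J)h_J=0$.

The agents now announce one hand each. If the deal is not good, they tell the truth. If it is a good deal $H$, they announce the hands of $J$ with probability $\nu(J)(1+h_J(H))$, each sampling her part conditionally on the previous ones. Either way, Alice knows the deal. After $J$ is announced, the state is $(1+h_J)\gamma$ plus mass $\beta$ at $J$, which has the required means on $V$.
\end{proof}

\subsection{Informing the other agents}

Following \cite{sadi}, Alice finishes by announcing a family of deals in which every agent's hand determines the deal. We call such a family a \emph{matching}.

\begin{lemma}\label{inform}
Let $n$ be sufficiently large in terms of $m,k,e$, and let each agent hold at least $7k$ cards. From a perfectly $14k$-safe state in which Alice knows the deal, she can inform all agents while preserving perfect $k$-safety.
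\end{lemma}

\begin{proof}
Alice first announces Eve's hand, and we remove it from the deck. Let $\mu$ be the resulting state. Let $V$ be spanned by the functions of the owners of at most $k$ cards, so that $D=\dim V=O(n^k)$.

Each hand of each agent has probability $O(n^{-7k})$, by the usual argument for designs \cite{rcw}. Indeed, the indicators that the agent holds a given $7k$-set span an invariant space of dimension $d=\binom{n-e}{7k}$, by Gottlieb's theorem. Take an orthonormal basis $(g_j)$ of this space and a deal $H$. The function $g=\sum_jg_j(H)g_j$ equals $d$ whenever the agent holds her hand from $H$, while $\mu(g^2)=d$ by safety. So this hand has probability at most $1/d$.

Let $\mathcal S$ now be the space of functions $q$ on the possible deals such that $\mu(qf)=\mu(q)\E f$ for all $f\in V$. Let $\mathcal C$ be the convex cone generated by its non-negative members that are supported on matchings. Since Alice knows the deal, she can realize any decomposition of $\mu$ by splitting. So it suffices to show that $1\in\mathcal C$.

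Let $q\in\mathcal S$ with $\|q-1\|_\infty\leq1/2$. Sample $N=n^{3k}$ deals $H^1,\dots,H^N$ independently from $\mu$, and let $\gamma$ put mass $q(H^r)/N$ on each. For an orthonormal basis $(f_j)$ of $V$, the sums
\[
\sum_j\big(\gamma(f_j)-\mu(qf_j)\big)^2,\qquad
\sum_{j,j'}\big(\gamma(f_jf_{j'})-\mu(qf_jf_{j'})\big)^2
\]
have expectations $O(D/N)$ and $O(D^2/N)$, respectively. The sample fails to be a matching of distinct deals with probability $O(N^2n^{-7k})$. Therefore, with probability $1-o(1)$, it is such a matching and
\[
\gamma(f^2)\geq\|f\|_2^2/4,\qquad|\gamma(f)-\mu(qf)|\leq n^{1/4-k}\|f\|_2\qquad(f\in V).
\]
The same estimates hold conditionally on any value of a single $H^r$.

On this event, Lemma~\ref{repair} gives $h$ with $\|h\|_\infty=o(1)$ such that $(1+h)\gamma$ agrees with $q\mu$ on $V$. Its density with respect to $\mu$ belongs to $\mathcal C$. Off the event, take the density to be zero. By the conditional estimates, the expected density at each possible deal $H$ is $q(H)+o(1)$, uniformly. Lemma~\ref{convex} gives $1\in\mathcal C$.
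\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}(2)]
Put $\kappa=14k$, so that $2b-e\geq40\kappa$. Let Alice be an agent with the largest hand. By Lemma~\ref{inform}, it is enough to find a perfectly $\kappa$-safe protocol after which she knows the deal.

Suppose that we set aside some of the other agents, regard them together with Eve as one eavesdropper, and apply Lemma~\ref{merge}, with $\kappa$ in place of $k$, to the remaining agents. Alice then knows the hands of those agents, and she \emph{absorbs} them by treating their cards as her own. The hands of Eve and of the agents set aside are still uniformly distributed, so we have a new instance of the problem.

Given those hands and the run, the owners of any $\kappa$ cards have their initial conditional distribution. Announcements in the new instance depend only on those hands, so they preserve this fact. That distribution depends only on who owns the $\kappa$ cards in the new instance. Consequently, continuing with a perfectly $\kappa$-safe protocol for the new instance gives a perfectly $\kappa$-safe protocol for the original one.

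We choose whom to set aside using a parameter $\Theta$. Start with $s=e$. While some remaining agent other than Alice has fewer than $\Theta(s+3\kappa)$ cards, set that agent aside and add the size of her hand to $s$. At the end $s\leq(1+\Theta)^m(e+3\kappa)$, and every agent to be absorbed has at least $\Theta(s+3\kappa)$ cards. If there is nobody to absorb, no announcements are made.

We do this twice. Initially $a/n\geq1/(2m+2)$, so Lemma~\ref{merge} applies with $\Theta=14(m+1)\ln n$. Afterwards Alice lacks only $O((\ln n)^m)$ cards. Then $1-a/n\leq n^{-1/2}$, and the lemma applies with $\Theta=14$. Now the number of cards that Alice lacks is bounded in terms of $m,k,e$.

If no other agents remain, Alice knows the deal. Otherwise the remaining parameters are suitable for $\kappa$, and Theorem~\ref{core} completes the protocol. There are only finitely many possibilities for these parameters, so the required size of the deck depends only on $m,k,e$.
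\end{proof}

\section{Concluding remarks}

For a fixed number of agents and a sufficiently large deck, perfect $k$-safety against an eavesdropper with $e\geq1$ cards is possible if every agent holds at least $e/2+280k$ cards, and impossible if some agent holds fewer than $e/2+k$. We have not determined what happens between these bounds. The constant $280$ was not optimized, and it would be interesting to know the exact threshold even for $k=1$.

Our argument needs the deck to be very large compared to Eve's hand. When she holds a fixed proportion of the cards, both obstructions of Section~\ref{silent} still apply, but we do not know whether there are others. It also remains open whether the factor two can be reached by efficiently computable protocols, or by equitative ones in the sense of \cite{shifted}.

\end{document}
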